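\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\e}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dotp}[2]{\langle #1,\,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{{\bf Support-preserving maps from stability:\\ a converse to Dobrushin's estimate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A measure-theoretic transformer is support preserving: it moves the atoms of a probability measure without splitting them. The known characterizations of transformers among maps between measures take this property as a hypothesis. We ask whether, at infinite depth, it is forced by stability. Consider an evolution on the $p$-Wasserstein space over $\R^d$, with $d\ge2$ and $1<p<\infty$, that satisfies Dobrushin's estimate, that is, expands distances by at most $e^{L\tau}$ in time $\tau$. It need not be invertible or have a generator. We prove that if it displaces measures by $O(\tau^\alpha)$, uniformly on bounded sets, for some $\alpha>\max\{1/2,1/p\}$, then it never splits an atom. It is then given by Lipschitz in-context maps, and transformers approximate it uniformly. For $\alpha=1$ we obtain a converse to Dobrushin's theorem: the stable evolutions of finite speed are exactly the Vlasov flows of locally bounded, one-sided Lipschitz velocity fields. The threshold for $\alpha$ is sharp for every $p$, and the results fail for $d=1$ and for $p=1$. The proof combines a one-sided sewing argument along Wasserstein geodesics with the fact that tokens can pass each other when $d\ge2$.
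\end{abstract}

\section{Introduction}

When a context is identified with the empirical measure of its tokens, a transformer \cite{Vaswani} becomes a map between probability measures of the form $\mu\mapsto G(\mu)_\#\mu$, where $G$ is called an in-context map. Furuya, de Hoop and Lassas \cite{FHL} characterized the maps that have this form with $G$ continuous. They use two conditions: the map is \emph{support preserving}, and the regular part of its derivative is uniformly continuous. They also showed that solution maps of Vlasov equations, which model infinitely deep transformers, meet both conditions. For these maps the first condition comes from the method of characteristics. The second comes from the Lipschitz bounds on the velocity field and a stability estimate of Dobrushin's type \cite{Dobrushin},
\[
W(\mu_t,\nu_t)\le e^{L(t-s)}\,W(\mu_s,\nu_s),\qquad s\le t,
\]
where $W$ is a Wasserstein distance.

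This estimate makes no reference to tokens, and we ask whether it implies that they exist. Must an infinitely deep, stable network on measures be support preserving, whatever its layers are? Some restriction is needed, because the heat flow is stable and splits every atom. We show that it is enough for the evolution to be slower than diffusion.

\paragraph{Transformers as maps between measures.}
The description of deep transformers by nonlocal transport equations is developed in \cite{Sander,GLPR}. By \cite{FHP}, transformers approximate every continuous in-context map on a compact domain. Lavenant and Savar\'e \cite{LS} proved that a Wasserstein-Lipschitz map which does not split atoms has an in-context representation that is continuous on supports, and that transformers approximate it. This replaces the derivative condition of \cite{FHL} by a metric one, but non-splitting remains an assumption; see \cite[Remark~1.2]{LS}. Furuya, Nelsen and Cole \cite{FNC} dispense with that assumption for approximation on suitable families of non-atomic inputs. Here empirical inputs are retained, and non-splitting is the conclusion.

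\paragraph{Dissipative evolutions in Wasserstein spaces.}
The closest earlier work is that of Cavagnari, Savar\'e and Sodini \cite{CSS}. They take $p=2$ and start from a time-independent probability vector field, which prescribes square-integrable velocities at the measures in its domain. They show that, on a sufficiently rich set of discrete measures, dissipativity along optimal couplings leads to a field that is dissipative along all couplings, and whose flow preserves discrete measures. Their device of moving segments off the collision set is the one used in our Lemma~\ref{lem:diagonal}, and the autonomous case $p=2$ of our Theorem~\ref{thm:vlasov} is close to their theory. In our main theorem no field is given, and velocities may not exist at all. What is new is the passage from the evolution to a substitute for the field, and the exact exponent at which this passage breaks down.

\subsection{Contributions}

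Theorem~\ref{thm:main} states that, for $d\ge2$ and $1<p<\infty$, a subdiffusive evolution satisfies Dobrushin's estimate in $W_p$ if and only if it is given by in-context maps that satisfy the same estimate at the level of tokens. Subdiffusivity is a Dini condition on the displacement in time $\tau$. It holds for the modulus $\tau^\alpha$ exactly when $\alpha>\max\{1/2,1/p\}$. The theorem has no analogue for a single layer: convolution with a narrow Gaussian is $1$-Lipschitz and close to the identity, and it splits every atom.

Proposition~\ref{prop:sharp} shows that the exponent, the range of $p$ and the restriction on $d$ are all sharp. It also shows, by means of the critical fast diffusion equation, that finite speed at each individual empirical measure is not enough.

Finally, we deduce that transformers approximate these evolutions (Corollary~\ref{cor:approx}), and we characterize Vlasov flows by two metric inequalities (Theorem~\ref{thm:vlasov}). The main text contains the statements and sketches. Complete proofs are in the appendices.

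\subsection{Notation}

Unless stated otherwise, $1<p<\infty$. We put
\[
q=\min\{p,2\}.
\]
Let $\Pp_p$ be the set of Borel probability measures on $\R^d$ with finite $p$-th moment, with the Wasserstein distance $W=W_p$, and let $|\mu|=W(\mu,\delta_0)$. We write $L^p=L^p([0,1];\R^d)$, with norm $\|\cdot\|$ and pairing $\dotp{\Xi}{X}=\int_0^1\Xi\cdot X$. The law of $X\in L^p$ is $[X]$. The derivative of the norm at $X\ne0$ is
\[
j(X)=\|X\|^{1-p}\,|X|^{p-2}X,
\]
and we set $j(0)=0$. Note that $\dotp{j(X)}{X}=\|X\|$ and $j(rX)=j(X)$ for $r>0$.

A sequence of tokens $x\in E_m:=(\R^d)^m$ is regarded as the element of $L^p$ that equals $x_i$ on the $i$-th of $m$ equal subintervals. Thus $[x]=\frac1m\sum_i\delta_{x_i}$. The open set of sequences with pairwise distinct entries is denoted by $C_m$.

A \emph{weight vector} is a vector $a\in(0,1]^n$ with $\sum_ia_i=1$. We write
\[
\iota_a(\zeta)=\sum_{i=1}^na_i\delta_{\zeta_i},\qquad
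\M_a=\{\iota_a(\zeta):\ \zeta\in(\R^d)^n\},\qquad
D_a(\mu)=\min_{\nu\in\M_a}W(\mu,\nu).
\]
The points $\zeta_i$ may coincide. Standard facts about these objects are collected in Appendix~\ref{app:facts}.

\section{Definitions and properties of maps and evolutions}

\subsection{Support-preserving maps and token maps}

\begin{definition}
A map $f:\Pp_p\to\Pp_p$ is support preserving if $f(\M_a)\subset\M_a$ for every rational weight vector $a$.
\end{definition}

This is \cite[Definition~1]{FHL} for probability measures: $n$ tokens are sent to $n$ tokens, and equal tokens stay equal. In \cite{LS} it is called non-splitting on empirical measures.

\begin{definition}
An in-context map $G$ assigns to each $\mu\in\Pp_p$ a function $G(\mu)=G(\mu,\cdot)\in L^p(\mu;\R^d)$. It represents $f$ if $f(\mu)=G(\mu)_\#\mu$ for all $\mu$. Its token map is
\[
\Phi:L^p\to L^p,\qquad \Phi X=G([X])\circ X .
\]
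\end{definition}

On $E_m$, the token map is the usual sequence-to-sequence map. Composition of token maps corresponds to the composition $(G_2\diamond G_1)(\mu,x)=G_2(G_1(\mu)_\#\mu,\,G_1(\mu,x))$ of in-context maps.

The following lemma is a form of the representation theorem of Lavenant and Savar\'e \cite[Theorem~1.4]{LS}. For completeness, we prove the version that we need in Appendix~\ref{app:lift}.

\begin{lemma}\label{lem:lift}
Let $f:\Pp_p\to\Pp_p$ be support preserving and $\Lambda$-Lipschitz. Then $f$ is represented by an in-context map $G$ whose token map is $\Lambda$-Lipschitz, and each $G(\mu)$ is $\Lambda$-Lipschitz on $\supp\mu$. This is the only in-context map that represents $f$ and has a continuous token map.
\end{lemma}

\subsection{Stable and subdiffusive evolutions}

\begin{definition}
An evolution is a family of maps $f_{s,t}:\Pp_p\to\Pp_p$, $0\le s\le t\le1$, such that $f_{s,s}=\id$ and $f_{t,u}\circ f_{s,t}=f_{s,u}$. It is autonomous if $f_{s,t}$ depends only on $t-s$. For $L\ge0$, it is $L$-stable if
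\begin{equation}\label{eq:dobrushin}
W(f_{s,t}\mu,f_{s,t}\nu)\le e^{L(t-s)}\,W(\mu,\nu)\qquad\text{for all $s\le t$ and $\mu,\nu\in\Pp_p$.}
\end{equation}
\end{definition}

One may think of $f_{s,t}$ as the part of an infinitely deep network that lies between depths $s$ and $t$.

\begin{definition}
An evolution is subdiffusive if for every $R>0$ there is a nondecreasing function $\omega_R:(0,1]\to(0,\infty)$ such that
\begin{equation}\label{eq:dini}
W(f_{s,t}\mu,\mu)\le\omega_R(t-s)\quad\text{for $s<t$, $|\mu|\le R$},
\qquad\text{and}\qquad
\int_0^1\frac{\omega_R(\tau)}{\tau^{1/q}}\,\frac{d\tau}{\tau}<\infty .
\end{equation}
It has finite speed if one can take $\omega_R(\tau)=A_R\tau$ with constants $A_R$.
\end{definition}

A subdiffusive evolution need not have velocities. An example is translation along a nowhere differentiable path that is H\"older continuous of order $\alpha>1/q$. We use \eqref{eq:dini} through the quantity
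\begin{equation}\label{eq:kappa}
\kappa_R(\tau):=\sum_{k\ge1}\frac{\omega_R(2^{-k}\tau)}{(2^{-k}\tau)^{1/q}}
\le4\int_0^\tau\frac{\omega_R(u)}{u^{1/q}}\,\frac{du}{u},
\end{equation}
which tends to $0$ with $\tau$.

\paragraph{Motivational observations.}
Suppose that two tokens at $\pm w$ move with velocities $\pm\beta(w)$. The function $\beta$ is odd, because the tokens are indistinguishable. Stability with $L=0$ says that $\beta$ is dissipative near each $w\ne0$. On the line this allows $\beta(w)=\operatorname{sign}w$, which pushes the tokens apart at unit speed however close they are. In the plane one can go from $w$ to $-w$ along an almost straight path that misses the origin. This leads to $\beta(w)\cdot w\le0$, so repulsion is excluded.

This does not yet exclude splitting, since a measure may stop being atomic at once. Under the heat flow, for instance, the mean velocity of each atom is zero. We therefore need to show that mean displacements of atoms control the evolution over a time interval whose length does not depend on the number of atoms. This is the content of the next lemma, which is proved in Appendix~\ref{app:sewing}.

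\begin{lemma}\label{lem:sewing}
Let the evolution be $L$-stable and subdiffusive. Fix $m\ge1$ and $s<t$, and put $\tau=t-s$ and $\lambda=e^{L\tau}-1$. There is a map $B:C_m\to E_m$, commuting with permutations of the entries, with the following properties.
\begin{enumerate}
\item[(i)] Every point of $C_m$ has a neighborhood in which
\begin{equation}\label{eq:dissip}
\dotp{j(x-x')}{B(x)-B(x')}\le\lambda\|x-x'\| .
\end{equation}
\item[(ii)] Let $x,z\in E_m$ have norms at most $R$, and suppose that $\ell:=\|x-z\|=W([x],[z])>0$. Let $0<r<\ell$ be such that $x^r:=z+\frac r\ell(x-z)$ belongs to $C_m$. Then
\begin{equation}\label{eq:sewing}
W(f_{s,t}[x],[z])\le\ell+\dotp{j(x-z)}{B(x^r)}+\lambda(\ell-r)+\lambda\kappa+2c\,\tau\kappa^q(\ell-r)^{1-q},
\end{equation}
where $\kappa=\kappa_R(\tau)$ and $c$ depends only on $p$.
\end{enumerate}
\end{lemma}

The last two terms of \eqref{eq:sewing} are $o(\tau)$ and do not depend on $m$.

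The observation on two tokens takes the following general form, proved in Appendix~\ref{app:diagonal}. It is the only place where $d\ge2$ is used.

\begin{lemma}\label{lem:diagonal}
Let $d\ge2$, and let $B:C_m\to E_m$ commute with permutations and satisfy (i) of Lemma~\ref{lem:sewing}. Fix a partition of $\{1,\dots,m\}$ into blocks, and let $N\subset E_m$ be the subspace of sequences that are constant on each block. Let $z\in N$ and $x\in C_m\setminus\{z\}$, and suppose that $j(x-z)$ annihilates $N$. Then
\[
\dotp{j(x-z)}{B(x)}\le\lambda\|x-z\| .
\]
\end{lemma}

\section{Main result}

\begin{theorem}\label{thm:main}
Let $d\ge2$, $1<p<\infty$ and $L\ge0$, and let $(f_{s,t})$ be a subdiffusive evolution on $\Pp_p$. Then
\begin{enumerate}
\item[(T1)] every $f_{s,t}$ is support preserving and is represented by an in-context map $G_{s,t}$; and
\item[(T2)] the token map $\Phi_{s,t}$ of $G_{s,t}$ is $e^{L(t-s)}$-Lipschitz on $L^p$,
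\end{enumerate}
if and only if
\begin{enumerate}
\item[(D)] the evolution satisfies Dobrushin's estimate \eqref{eq:dobrushin}.
\end{enumerate}
In that case the maps $G_{s,t}$ are unique, they satisfy $G_{s,u}=G_{t,u}\diamond G_{s,t}$, and $G_{s,t}(\mu)$ is $e^{L(t-s)}$-Lipschitz on $\supp\mu$.
\end{theorem}

The next proposition, proved in Appendix~\ref{app:counter}, shows why each hypothesis is there. In its statement we allow $p=1$.

\begin{proposition}\label{prop:sharp}
In each of the following cases there is an autonomous, $0$-stable evolution $f_{s,t}=f_{t-s}$ with the stated bounds such that $f_\tau\delta_0$ is not a Dirac mass for any $\tau>0$.
\begin{enumerate}
\item[(a)] $d\ge1$, $1\le p<\infty$, and $W(f_\tau\mu,\mu)\le C\tau^{1/q}$ for all $\mu$.
\item[(b)] $d=1$, $1\le p<\infty$, and $W(f_\tau\mu,\mu)\le\tau$ for all $\mu$.
\item[(c)] $d\ge3$, $p=2$, $W(f_\tau\mu,\mu)=o(\tau^{1/2})$ as $\tau\to0$ for each fixed $\mu$, and $W(f_\tau\mu,\mu)\le Cn^{1/d}\tau$ whenever $\mu$ is supported on $n$ points.
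\end{enumerate}
\end{proposition}

By (a), the exponent $1/q$ is critical, and in the metric $W_1$ used in \cite{Dobrushin,FHL} even finite speed does not prevent splitting. By (c), the uniformity in \eqref{eq:dini} cannot be replaced by finite speed at each finite context.

\subsection{Sketch of the proof of Lemma~\ref{lem:sewing}}

Divide $[s,t]$ into $2^k$ equal intervals. For each of them, start the evolution afresh at $[x]$ and record the mean displacement of every atom. The map $B$ is a limit of the sums of these vectors.

To compare such a sum with the true evolution, we pass from one dyadic level to the next, as in Young's integral and the sewing lemma \cite{Young,Gubinelli,FdLP}. This requires resetting the state at the midpoint of a time interval. A reset of size $\e$ would normally cost an error of order $\e$, and these errors are not summable. However, we only need an upper bound for the distance to $[z]$. We therefore reset the state to a point of the geodesic from $[z]$ to $[x]$ that lies a distance $\delta$ \emph{closer to $[z]$} than the previous starting point. The first-order terms then cancel, and the error is of order $\e^q\delta^{1-q}$. Condition \eqref{eq:dini} allows us to share the available length $\ell-r$ among all dyadic levels so that the total error is $o(\tau)$.

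\subsection{Sketch of the proof of Theorem~\ref{thm:main}: (D) implies (T1)--(T2)}

Let $a$ be a rational weight vector and let $\mu=[x]$ be an empirical measure with many distinct tokens. Let $[z]$ be a nearest point of $\M_a$ to $\mu$. By minimality, $j(x-z)$ annihilates the directions in which the atoms of $[z]$ can be moved. Lemma~\ref{lem:diagonal} then bounds the term containing $B$ in \eqref{eq:sewing} by $\lambda r$, and we obtain
\[
D_a(f_{s,t}\mu)\le e^{L\tau}D_a(\mu)+o(\tau)\qquad\text{when }D_a(\mu)>0 .
\]
The error does not depend on the number of tokens, so the inequality extends to all measures. Gronwall's argument shows that $D_a$ cannot become positive along a trajectory that starts in $\M_a$. Hence $f_{s,t}$ is support preserving, and Lemma~\ref{lem:lift} applies. The details are in Appendix~\ref{app:main}.

\section{Transformers and Vlasov flows}

\subsection{Approximation by measure-theoretic transformers}

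A measure-theoretic transformer $G_{\rm tran}$ is a finite $\diamond$-composition of multi-head self-attention maps and MLPs. By \cite[Theorem~1]{FHP}, if $\Omega\subset\R^d$ is compact, every continuous map $\Pp(\Omega)\times\Omega\to\R^d$ is a uniform limit of such maps. Arguing as for \cite[Corollary~1]{FHL} and \cite[Theorem~1.5]{LS}, we obtain the following result; see Appendix~\ref{app:approx}.

\begin{corollary}\label{cor:approx}
Let $d\ge2$, and let $(f_{s,t})$ be $L$-stable and subdiffusive. For all $s\le t$, every compact $\Omega\subset\R^d$ and every $\e>0$, there is a measure-theoretic transformer such that
\[
\sup_{\mu\in\Pp(\Omega)}W\big(G_{\rm tran}(\mu)_\#\mu,\ f_{s,t}\mu\big)\le\e .
\]
\end{corollary}

\subsection{Stable evolutions of finite speed are Vlasov flows}

A \emph{velocity field} is a family of in-context maps $V_t$, $0\le t<1$. We denote their token maps by $\widehat V_t$. We call an evolution the \emph{Vlasov flow of $V$} if for every $s$ and every $X\in L^p$ there is a Lipschitz curve $(X_t)_{s\le t\le1}$ in $L^p$ such that
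\begin{equation}\label{eq:char}
X_s=X,\qquad \dot X_t=\widehat V_t(X_t)\ \text{ for a.e. }t,\qquad [X_t]=f_{s,t}[X].
\end{equation}
Differentiating $\int_0^1\varphi(X_t)$ for $\varphi\in C_c^\infty(\R^d)$ shows that $\mu_t=[X_t]$ is then a weak solution of
\[
\partial_t\mu_t+\operatorname{div}\big(V_t(\mu_t)\mu_t\big)=0 .
\]

\begin{theorem}\label{thm:vlasov}
Let $d\ge2$ and $1<p<\infty$. An evolution on $\Pp_p$ is $L$-stable and has finite speed if and only if it is the Vlasov flow of a velocity field such that
\begin{enumerate}
\item[(V1)] $\widehat V_t$ is bounded on bounded subsets of $L^p$, uniformly in $t$; and
\item[(V2)] $\dotp{j(X-Y)}{\widehat V_t(X)-\widehat V_t(Y)}\le L\|X-Y\|$ for all $t$, $X$ and $Y$.
\end{enumerate}
The Cauchy problem in \eqref{eq:char} then has a unique Lipschitz solution. If the evolution is autonomous, $V$ can be taken independent of $t$.
\end{theorem}

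For $p=2$, condition (V2) is the total dissipativity of \cite{CSS}. It holds, for some $L$, for every field that is Lipschitz in $(\mu,x)$ uniformly in $t$. It also allows tokens to merge in finite time.

Theorem~\ref{thm:vlasov} applies to the infinite-depth scaling of \cite[Section~4.1]{FHL} with arbitrary layers. For each depth $T$, let $g^T_1,\dots,g^T_T:\Pp_p\to\Pp_p$ be $(1+L/T)$-Lipschitz maps with $W(g^T_k\mu,\mu)\le A/T$. These layers may split atoms. Suppose that $g^T_{\lfloor tT\rfloor}\circ\dots\circ g^T_{\lfloor sT\rfloor+1}$ converges pointwise as $T\to\infty$, for all $s\le t$. The limits form an $L$-stable evolution of finite speed, and hence a Vlasov flow.

For autonomous evolutions, finite speed of the tokens need not be assumed.

\begin{corollary}\label{cor:auto}
Let $d\ge2$, and let $(f_{s,t})$ be autonomous, $L$-stable and subdiffusive. For every $x\in C_m$, the curve $x(t)=\Phi_{0,t}x\in E_m$ is Lipschitz, and for a.e.\ $t$,
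\[
\dot x_i(t)=V\big([x(t)],x_i(t)\big),\qquad\text{where}\quad V(\mu)=\lim_{h\downarrow0}\frac{G_{0,h}(\mu)-\id}{h}.
\]
The existence of the limit at $\mu=[x(t)]$, for a.e.\ $t$, is part of the assertion.
\end{corollary}

By \eqref{eq:dobrushin}, such an evolution is the mean-field limit of these particle systems. Theorem~\ref{thm:vlasov} and Corollary~\ref{cor:auto} are proved in Appendix~\ref{app:vlasov}.

\section{Conclusion and Discussion}

In dimension at least two, a stable evolution of measures either acts on tokens or fails to be subdiffusive. For infinitely deep networks with the usual residual scaling, support preservation is thus a consequence of stability in $W_p$, for any one $p\in(1,\infty)$.

The results have two limitations. First, the in-context maps are determined only on the support of the context. We do not claim the derivative condition of \cite{FHL}, which also concerns points outside the support, and Corollary~\ref{cor:approx} does not need it. Second, the threshold is sharp among power moduli, but we do not know whether the integral condition in \eqref{eq:dini} can be weakened to $\omega_R(\tau)=o(\tau^{1/q})$. By Proposition~\ref{prop:sharp}(c), the corresponding pointwise statement is false.

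\appendix

\section{A summary of standard facts}\label{app:facts}

\paragraph{(F1) Couplings.}
We have $W([X],[Y])\le\|X-Y\|$, and every coupling of two measures in $\Pp_p$ is the joint law of some pair $X,Y\in L^p$. If the first marginal is finitely supported, any $X$ with that law can be prescribed. For $x,z\in E_m$, Birkhoff's theorem gives $W([x],[z])=\min_\sigma\|\sigma x-z\|$, where $\sigma$ runs over the permutations of the entries. If $[X]=[X']$, there are measure-preserving maps $\sigma_k$ of $[0,1]$ such that $X\circ\sigma_k\to X'$ in $L^p$; see \cite[Lemma~5.23]{CD}.

\paragraph{(F2) Smoothness of the norm.}
There is $c=c(p)$ such that, for $H,K\in L^p$ with $H\ne0$,
\begin{equation}\label{eq:smooth}
\|H\|+\dotp{j(H)}{K}\ \le\ \|H+K\|\ \le\ \|H\|+\dotp{j(H)}{K}+c\,\|K\|^q\|H\|^{1-q}.
\end{equation}
The first inequality is convexity. The modulus of smoothness of scalar $L^p$ has power type $q$ \cite[Section~1.e]{LT}, and the same holds for $\R^d$-valued functions because Euclidean space embeds isometrically in scalar $L^p$. This means that $\|H+K\|+\|H-K\|\le2\|H\|+c\|K\|^q\|H\|^{1-q}$. Subtracting the first inequality for $-K$ gives the second.

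\paragraph{(F3) Nearby atomic measures.}
Let $\|\zeta\|_a=(\sum_ia_i|\zeta_i|^p)^{1/p}$. Then $W(\iota_a\zeta,\iota_a\zeta')\le\|\zeta-\zeta'\|_a$. Equality holds if, for each $i$, the point $\zeta_i$ is a nearest point of $\{\zeta_1,\dots,\zeta_n\}$ to $\zeta_i'$, since then no coupling costs less. In particular, for any fixed $\zeta$, equality holds for all $\zeta'$ close enough to $\zeta$. Likewise, every point of $C_m$ has a neighborhood in which $W([x],[x'])=\|x-x'\|$ for all pairs $x,x'$.

\paragraph{(F4) Generic weights.}
The map $\iota_a$ is continuous and $|\iota_a\zeta|=\|\zeta\|_a$. Hence $\iota_a$ is proper, $\M_a$ is closed, and the minimum defining $D_a$ is attained. Call $a$ \emph{generic} if its $2^n$ subset sums are distinct; such weights are used in \cite{FHL,LS}. They are dense, since only finitely many hyperplanes are excluded. For generic $a$, the mass that $\iota_a\zeta$ gives to a point determines which $\zeta_i$ lie there. So $\iota_a$ is injective, and is a homeomorphism onto $\M_a$. A finitely supported measure is called generic if its masses form a generic vector. If $a$ is generic, so is every element of $\M_a$.

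\medskip
We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. It serves only to select limit points of many bounded sequences at once.

\section{Proofs of the lemmas and of Corollary~\ref{cor:approx}}

\subsection{Proof of Lemma~\ref{lem:lift}}\label{app:lift}

\emph{Step 1: arbitrary weights.}
Let $a$ be a weight vector, and let $a^k\to a$ be rational weight vectors. Given $\zeta$, write $f(\iota_{a^k}\zeta)=\iota_{a^k}(\xi^k)$. These measures converge to $f(\iota_a\zeta)$. Their moments are therefore bounded, so a subsequence of $\xi^k$ converges. It follows that $f(\M_a)\subset\M_a$.

\emph{Step 2: generic measures.}
For generic $a$, the map $F_a=\iota_a^{-1}\circ f\circ\iota_a$ is continuous by (F4). By (F3), for every $\zeta$ and all $\zeta'$ close to $\zeta$,
\[
\|F_a\zeta-F_a\zeta'\|_a=W(f\iota_a\zeta,f\iota_a\zeta')\le\Lambda\|\zeta-\zeta'\|_a .
\]
Applying this along segments shows that $F_a$ is $\Lambda$-Lipschitz. For a generic measure $\mu$, Step 1 and (F4) show that exactly one function $G(\mu)$ on $\supp\mu$ pushes $\mu$ to $f(\mu)$. This defines $\Phi$ on the dense set $\mathcal D\subset L^p$ of functions with generic law.

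Let $X,X'\in\mathcal D$ have laws $\mu,\mu'$ and joint law $\sum_ia_i\delta_{(\zeta_i,\zeta_i')}$. We claim that
\begin{equation}\label{eq:liplift}
\|\Phi X-\Phi X'\|\le\Lambda\|X-X'\| .
\end{equation}
If $a$ is generic, injectivity of $\iota_a$ gives $(F_a\zeta)_i=G(\mu,\zeta_i)$ and $(F_a\zeta')_i=G(\mu',\zeta_i')$, and \eqref{eq:liplift} follows. Otherwise take generic $a^k\to a$. The functions $G(\iota_{a^k}\zeta)$ on the finite set $\supp\mu$ are bounded, as in Step 1, and each of their limit points pushes $\mu$ to $f(\mu)$. So they converge to $G(\mu)$. The same holds for $\mu'$, and \eqref{eq:liplift} follows in the limit.

Now let $X'$ arise from $X\in\mathcal D$ by exchanging two of its values on two sets of equal small measure. Then $[X']=[X]$, and \eqref{eq:liplift} shows that $G([X])$ is $\Lambda$-Lipschitz.

\emph{Step 3: extension.}
By \eqref{eq:liplift}, $\Phi$ extends to a $\Lambda$-Lipschitz map of $L^p$. By continuity, $[\Phi X]=f[X]$, and $\Phi(X\circ\sigma)=(\Phi X)\circ\sigma$ for measure-preserving $\sigma$. Given $X$, choose $X_k\in\mathcal D$ such that $X_k\to X$ and $\Phi X_k\to\Phi X$ almost everywhere. For $u,v$ in a set of full measure we obtain
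\[
|\Phi X(u)-\Phi X(v)|\le\Lambda|X(u)-X(v)| .
\]
Hence $\Phi X=g\circ X$ for a $\Lambda$-Lipschitz function $g$ on $\supp[X]$. If $[X']=[X]$, then (F1) gives $\Phi X'=\lim_k g\circ X\circ\sigma_k=g\circ X'$. We may therefore set $G([X])=g$.

The token map of any in-context map that represents $f$ agrees with $\Phi$ on $\mathcal D$. If it is continuous, it equals $\Phi$. \qed

\subsection{Proof of Lemma~\ref{lem:sewing}}\label{app:sewing}

Let $\mathcal I_k$ be the partition of $[s,t]$ into $2^k$ intervals of length $\tau_k=2^{-k}\tau$. For $I=[s',t']$ we write $f_I=f_{s',t'}$. Put $\Lambda_k=e^{L\tau_k}$. Bernoulli's inequality gives
\begin{equation}\label{eq:bernoulli}
2^k(\Lambda_k-1)\le\lambda .
\end{equation}
Given $R$, put $\kappa=\kappa_R(\tau)$, $\e_k=\omega_R(\tau_k)$ and $\theta_k=\tau_k^{-1/q}\e_k/\kappa$ for $k\ge1$. Then
\begin{equation}\label{eq:theta}
\sum_{k\ge1}\theta_k=1,\qquad \sum_{k\ge1}\e_k\le\kappa,\qquad 2^k\e_k^q=\tau\kappa^q\theta_k^q\to0\quad\text{as }k\to\infty .
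\end{equation}

\emph{Step 1: mean displacements.}
For every measure $\mu$ and every interval $I$, fix an optimal coupling $\pi_{\mu,I}$ of $\mu$ and $f_I\mu$. For $x\in C_m$ define $b_I(x),B^k(x)\in E_m$ by
\[
b_I(x)_i=m\int_{\{x_i\}\times\R^d}(y-x_i)\,d\pi_{[x],I}(y',y),\qquad B^k(x)=\sum_{I\in\mathcal I_k}b_I(x).
\]
These maps commute with permutations and do not depend on $R$. By (F1) there is $Y=Y_I(x)\in L^p$ such that $(x,Y)$ has joint law $\pi_{[x],I}$. If $\|x\|\le R$ and $I\in\mathcal I_k$, then
\begin{equation}\label{eq:Y}
[Y]=f_I[x],\qquad\|Y-x\|\le\e_k,\qquad\dotp{\Xi}{Y-x}=\dotp{\Xi}{b_I(x)}\quad\text{for all }\Xi\in E_m .
\end{equation}

\emph{Step 2: halving one interval.}
Let $x,z,\ell,r,R$ be as in (ii). Put $H=(x-z)/\ell$, and let $x^u=z+uH$ and $\gamma_u=[x^u]$ for $0\le u\le\ell$. Then $|\gamma_u|\le R$, $W(\gamma_u,\gamma_v)\le|u-v|$ and $W(\gamma_0,\gamma_\ell)=\ell$. Define
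\[
e_I(u)=W(f_I\gamma_u,\gamma_0)-u,\qquad S_k(u)=\sum_{I\in\mathcal I_k}e_I(u).
\]
For $I\in\mathcal I_k$, any $\mu$ and any $v$, stability and the triangle inequality give
\begin{equation}\label{eq:tri}
W(f_I\mu,\gamma_0)\le\Lambda_kW(\mu,\gamma_v)+v+e_I(v).
\end{equation}
Taking $\mu=\gamma_u$ with $u\ge v$, and then summing with \eqref{eq:bernoulli}, we find
\begin{equation}\label{eq:mono}
e_I(u)\le e_I(v)+(\Lambda_k-1)(u-v),\qquad S_k(u)\le S_k(v)+\lambda(u-v).
\end{equation}

Now let $I\in\mathcal I_{k-1}$ have first half $I'$ and second half $I''$. Let $0\le v<u<\ell$ satisfy $u-v\le\ell-u$. Put $\mu=f_{I'}\gamma_u$. By (F1) we can write $\mu=[x^u+K]$ with $\|K\|\le\e_k$. By \eqref{eq:smooth},
\begin{align*}
W(\mu,\gamma_v)&\le\|(u-v)H+K\|\le u-v+\dotp{j(H)}{K}+c\,\e_k^q(u-v)^{1-q},\\
W(\mu,\gamma_0)&\ge\ell-W(\mu,\gamma_\ell)\ge\ell-\|(\ell-u)H-K\|\ge u+\dotp{j(H)}{K}-c\,\e_k^q(\ell-u)^{1-q}.
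\end{align*}
The linear terms cancel on subtraction. Since $W(\mu,\gamma_0)=u+e_{I'}(u)$, we obtain
\[
W(\mu,\gamma_v)+v\le u+e_{I'}(u)+2c\,\e_k^q(u-v)^{1-q}.
\]
Insert this in \eqref{eq:tri} for the interval $I''$, using $f_{I''}\mu=f_I\gamma_u$ and $W(\mu,\gamma_v)\le u-v+\e_k$. Then apply \eqref{eq:mono} to $e_{I'}(u)$. The result is
\[
e_I(u)\le e_{I'}(v)+e_{I''}(v)+2(\Lambda_k-1)(u-v+\e_k)+2c\,\e_k^q(u-v)^{1-q}.
\]
Summing over the $2^{k-1}$ intervals $I$ gives
\begin{equation}\label{eq:level}
S_{k-1}(u)\le S_k(v)+\lambda(u-v)+\lambda\e_k+c\,2^k\e_k^q(u-v)^{1-q}.
\end{equation}

\emph{Step 3: summing over the levels.}
Put $g=(\ell-r)/2$, $r_0=\ell-g$ and $r_k=r_{k-1}-g\theta_k$. Then $r_k$ decreases to $r$, and $r_{k-1}-r_k\le g\le\ell-r_{k-1}$. So \eqref{eq:level} applies with $u=r_{k-1}$ and $v=r_k$. By \eqref{eq:theta} it reads
\[
S_{k-1}(r_{k-1})\le S_k(r_k)+\lambda(r_{k-1}-r_k)+\lambda\e_k+c\,\tau\kappa^qg^{1-q}\,\theta_k .
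\]
We add these inequalities for the levels $1,\dots,k$, and use \eqref{eq:mono} to pass from $\ell$ to $r_0$ and from $r_k$ to $r$. As $g^{1-q}\le2(\ell-r)^{1-q}$, we obtain, for every $k$,
\[
S_0(\ell)\le S_k(r)+\lambda(\ell-r)+\lambda\kappa+2c\,\tau\kappa^q(\ell-r)^{1-q}.
\]
For $I\in\mathcal I_k$ and $Y=Y_I(x^r)$, formulas \eqref{eq:smooth} and \eqref{eq:Y} give
\[
e_I(r)\le\|rH+(Y-x^r)\|-r\le\dotp{j(H)}{b_I(x^r)}+c\,\e_k^qr^{1-q}.
\]
Since $2^k\e_k^q\to0$ and $S_0(\ell)=W(f_{s,t}[x],[z])-\ell$, it follows that
\begin{equation}\label{eq:liminf}
W(f_{s,t}[x],[z])\le\ell+\liminf_{k\to\infty}\dotp{j(H)}{B^k(x^r)}+\lambda(\ell-r)+\lambda\kappa+2c\,\tau\kappa^q(\ell-r)^{1-q}.
\end{equation}

\emph{Step 4: definition of $B$ and proof of (ii).}
Let $y\in C_m$, and let $H\in E_m$ have norm one. For small $r>0$, (F3) shows that \eqref{eq:liminf} applies to $x=y+rH$ and $z=y-rH$, with a suitable $R$, and then $x^r=y$. Hence $\dotp{j(H)}{B^k(y)}$ is bounded below as $k\to\infty$. Taking for $H$ the positive and negative multiples of the coordinate vectors of $E_m$, we see that the sequence $B^k(y)$ is bounded. Define
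\[
B(y)=\lim_{k\to\mathcal U}B^k(y).
\]
This map commutes with permutations, and \eqref{eq:liminf} implies \eqref{eq:sewing}.

\emph{Step 5: proof of (i).}
Fix a point of $C_m$ and a neighborhood of it as in (F3). Let $x\ne x'$ be so close to this point that, with $h=x-x'$, the points $x+h$ and $x'-h$ lie in that neighborhood. Choose $R\ge\max\{\|x\|,\|x'\|\}$. For $I\in\mathcal I_k$, put $Y=Y_I(x)$ and $Y'=Y_I(x')$. By stability, \eqref{eq:smooth} and \eqref{eq:Y},
\begin{align*}
3\|h\|=W([x+h],[x'-h])
&\le\|h-(Y-x)\|+W([Y],[Y'])+\|h+(Y'-x')\|\\
&\le(2+\Lambda_k)\|h\|-\dotp{j(h)}{b_I(x)-b_I(x')}+2c\,\e_k^q\|h\|^{1-q}.
\end{align*}
Summing over $I$ and using \eqref{eq:bernoulli}, we get
\[
\dotp{j(h)}{B^k(x)-B^k(x')}\le\lambda\|h\|+2c\,2^k\e_k^q\|h\|^{1-q}.
\]
The last term tends to zero, which proves \eqref{eq:dissip}. \qed

\subsection{Proof of Lemma~\ref{lem:diagonal}}\label{app:diagonal}

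If the segment joining two points lies in $C_m$, then \eqref{eq:dissip} holds for these two points. To see this, subdivide the segment finely and add the inequalities for the pieces; the functional $j$ is the same for all of them.

Let $S$ be a countable dense subset of $C_m\setminus\{z\}$ that contains $\sigma x$ for every permutation $\sigma$ preserving each block. Then $S$ is dense in $E_m$. For $w\in S$ and $i\ne l$, the set
\[
\{y\in E_m:\ y_i-y_l\in\R\,(w_i-w_l)\}
\]
is a proper linear subspace, because $d\ge2$. Choose $y^k\to z$ outside the union of these countably many subspaces. For every $w\in S$ and $i\ne l$, the vectors $y^k_i-y^k_l$ and $w_i-w_l$ are linearly independent. So the segment from $y^k$ to $w$ lies in $C_m$, and
\begin{equation}\label{eq:yk}
\dotp{j(w-y^k)}{B(w)-B(y^k)}\le\lambda\|w-y^k\|\qquad\text{for all }w\in S .
\end{equation}

The sequence $B(y^k)$ is bounded. Otherwise, along a subsequence, its norm tends to infinity and $B(y^k)/\|B(y^k)\|$ tends to a unit vector $\beta$. Dividing \eqref{eq:yk} by $\|B(y^k)\|$ gives $\dotp{j(w-z)}{\beta}\ge0$ for all $w\in S$. Letting $w\to z-\beta$ yields $-1\ge0$, a contradiction.

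Let $\beta$ now be a limit point of $B(y^k)$. Then $\dotp{j(w-z)}{B(w)-\beta}\le\lambda\|w-z\|$ for all $w\in S$. Take $w=\sigma x$, where $\sigma$ preserves each block. Since $\sigma z=z$ and $B(\sigma x)=\sigma B(x)$, we find
\[
\dotp{j(x-z)}{B(x)-\sigma^{-1}\beta}\le\lambda\|x-z\| .
\]
Average over all such $\sigma$. The average of the vectors $\sigma^{-1}\beta$ belongs to $N$, and $j(x-z)$ annihilates it. \qed

\subsection{Proof of Corollary~\ref{cor:approx}}\label{app:approx}

Let $G=G_{s,t}$ and $\Phi=\Phi_{s,t}$ be given by Theorem~\ref{thm:main}, and put $\Lambda=e^{L(t-s)}$. Cover the compact set $\Pp(\Omega)$ by finitely many open balls of radius $\e/(4\Lambda)$ with centers $\mu_i$, and let $(\chi_i)$ be a continuous partition of unity subordinate to them. By Kirszbraun's theorem, $G(\mu_i)$ has a $\Lambda$-Lipschitz extension $g_i:\R^d\to\R^d$. If $(X,X_i)$ realizes an optimal coupling of $\mu$ and $\mu_i$, then
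\[
\|G(\mu)-g_i\|_{L^p(\mu)}\le\|\Phi X-\Phi X_i\|+\|g_i\circ X_i-g_i\circ X\|\le2\Lambda W(\mu,\mu_i).
\]
Hence the continuous map $\widetilde G(\mu,x)=\sum_i\chi_i(\mu)g_i(x)$ satisfies $\|G(\mu)-\widetilde G(\mu)\|_{L^p(\mu)}\le\e/2$ on $\Pp(\Omega)$. By \cite[Theorem~1]{FHP}, some transformer is uniformly within $\e/2$ of $\widetilde G$ on $\Pp(\Omega)\times\Omega$. The claim follows from (F1). \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Part 1: (T1)--(T2) imply (D)}

Let $(X,Y)$ realize an optimal coupling of $\mu$ and $\nu$. Then
\[
W(f_{s,t}\mu,f_{s,t}\nu)\le\|\Phi_{s,t}X-\Phi_{s,t}Y\|\le e^{L(t-s)}W(\mu,\nu).
\]

\subsection{Part 2: (D) implies (T1)--(T2)}

Fix a rational weight vector $a$ and $R>0$. For $s<t$, let $\tau$, $\lambda$ and $\kappa=\kappa_R(\tau)$ be as in Lemma~\ref{lem:sewing}. We first prove that
\begin{equation}\label{eq:key}
D_a(f_{s,t}\mu)\le e^{L\tau}D_a(\mu)+\lambda\kappa+4c\,\tau\kappa^qD_a(\mu)^{1-q}
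\qquad\text{if $|\mu|<R/2$ and $D_a(\mu)>0$.}
\end{equation}

\paragraph{Empirical measures.}
Let $\mu=[x]$ with $x\in C_m$, where $m$ is such that all $ma_i$ are integers. Partition $\{1,\dots,m\}$ into blocks of sizes $ma_i$, and let $N$ be the space of sequences that are constant on each block. Then $\M_a=\{[z']:z'\in N\}$.

Choose $z\in N$ such that $[z]$ is a nearest point of $\M_a$ to $\mu$. By (F1) we can reorder the entries of $x$ so that
\[
\ell:=\|x-z\|=W([x],[z])=D_a(\mu).
\]
Since $\delta_0\in\M_a$, we have $\ell\le\|x\|$, and hence $\|z\|\le R$. For every $z'\in N$,
\[
\|x-z'\|\ge W(\mu,[z'])\ge\ell .
\]
So $z$ minimizes $\|x-\cdot\|$ on $N$, and $j(x-z)$ annihilates $N$.

Because $x\in C_m$, the point $x^r=z+\frac r\ell(x-z)$ lies in $C_m$ for all but finitely many $r$. Choose such an $r\in(0,\ell/2]$, and let $B$ be given by Lemma~\ref{lem:sewing}. As $j(x^r-z)=j(x-z)$, Lemma~\ref{lem:diagonal} applied to $x^r$ and $z$ gives
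\[
\dotp{j(x-z)}{B(x^r)}\le\lambda r .
\]
Inserting this in \eqref{eq:sewing}, we obtain
\[
D_a(f_{s,t}\mu)\le W(f_{s,t}[x],[z])\le(1+\lambda)\ell+\lambda\kappa+2c\,\tau\kappa^q(\ell/2)^{1-q},
\]
which implies \eqref{eq:key}.

\paragraph{General measures.}
As $m$ varies, the measures $[x]$ with $x\in C_m$ and all $ma_i$ integers are dense in $\Pp_p$. Both sides of \eqref{eq:key} are continuous on the open set where $|\mu|<R/2$ and $D_a(\mu)>0$, and neither side involves $m$. So \eqref{eq:key} holds on this whole set.

\paragraph{Atoms do not split.}
Let $\mu\in\M_a$, fix $s$, and put $\mu_t=f_{s,t}\mu$ and $\phi(t)=D_a(\mu_t)$. By \eqref{eq:dini}, there is $R$ such that $|\mu_t|<R/2$ for all $t\in[s,1]$. Then $W(\mu_t,\mu_{t'})\le\omega_R(|t-t'|)$, so $\mu_t$ and $\phi$ are continuous. Also $\phi(s)=0$.

If $t<1$ and $\phi(t)>0$, apply \eqref{eq:key} to $\mu_t$ on the interval $[t,t+\tau]$. Since $\lambda=O(\tau)$ and $\kappa_R(\tau)\to0$ by \eqref{eq:kappa},
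\[
\limsup_{\tau\downarrow0}\frac{\phi(t+\tau)-\phi(t)}{\tau}\le L\phi(t).
\]
Suppose that $\phi(t_1)>0$, and let $t_0$ be the last zero of $\phi$ before $t_1$. The continuous function $e^{-Lt}\phi(t)$ has nonpositive upper right Dini derivative on $(t_0,t_1)$. It is therefore nonincreasing on $[t_0,t_1]$, a contradiction. Thus $\phi\equiv0$. As $\M_a$ is closed, $f_{s,t}(\M_a)\subset\M_a$.

\paragraph{Conclusion.}
Every $f_{s,t}$ is support preserving. Lemma~\ref{lem:lift} now gives (T1), (T2), uniqueness and the Lipschitz bound on $\supp\mu$. The in-context map $G_{t,u}\diamond G_{s,t}$ represents $f_{s,u}$ and has the continuous token map $\Phi_{t,u}\circ\Phi_{s,t}$. By uniqueness it equals $G_{s,u}$. \qed

\section{Proofs of the results on Vlasov flows}\label{app:vlasov}

We first record that, under (D) in Theorem~\ref{thm:main}, the curve $t\mapsto\Phi_{s,t}X$ is continuous for every $X$. Suppose that $[X]=\iota_a\zeta$, with $a$ generic and the $\zeta_i$ distinct. Then $\zeta(t)=\iota_a^{-1}(f_{s,t}[X])$ is continuous by (F4). By (F3),
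\begin{equation}\label{eq:speed}
\|\Phi_{s,t}X-\Phi_{s,t'}X\|=\|\zeta(t)-\zeta(t')\|_a=W(f_{s,t}[X],f_{s,t'}[X])
\end{equation}
for every $t$ and all $t'$ close to $t$. Continuity for general $X$ follows by density and (T2).

\subsection{Proof of Theorem~\ref{thm:vlasov}}

Suppose that the evolution is the Vlasov flow of a field satisfying (V1) and (V2). For two Lipschitz solutions of the differential equation in \eqref{eq:char}, condition (V2) gives
\[
\frac{d}{dt}\|X_t-Y_t\|\le L\|X_t-Y_t\|\qquad\text{for a.e. }t.
\]
Gronwall's lemma yields uniqueness. Starting from an optimal coupling, it also yields \eqref{eq:dobrushin}. Comparison with the solution that starts from $0$ at time $0$ bounds $\|X_t\|$ in terms of $\|X_s\|$, uniformly in $s$ and $t$. So (V1) gives finite speed.

Conversely, let the evolution be $L$-stable and of finite speed. It is subdiffusive because $q>1$, so Theorem~\ref{thm:main} applies. If $\|X\|<R$, then $|f_{s,t}[X]|\le R':=R+A_R$ for all $t$. When $[X]$ is generic, \eqref{eq:speed} shows that $t\mapsto\Phi_{s,t}X$ is $A_{R'}$-Lipschitz. By density, this holds for all $X$ with $\|X\|<R$.

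For $t<1$ and $|\mu|<R$, the functions $k\,(G_{t,t+1/k}(\mu)-\id)$, defined for large $k$, therefore have norm at most $A_{R'}$ in the reflexive space $L^p(\mu;\R^d)$. Let $V_t(\mu)$ be their weak limit along $\mathcal U$. Then (V1) holds, and $V_t$ does not depend on $t$ if the evolution is autonomous. Since $g\mapsto g\circ X$ is a linear isometry from $L^p([X];\R^d)$ into $L^p$,
\begin{equation}\label{eq:weak}
\widehat V_t(X)=\lim_{k\to\mathcal U}k\,(\Phi_{t,t+1/k}X-X)\qquad\text{weakly in }L^p .
\end{equation}
For $\Phi=\Phi_{t,t+1/k}$, the first inequality in \eqref{eq:smooth} and (T2) give
\[
\dotp{j(X-Y)}{(\Phi X-X)-(\Phi Y-Y)}\le\|\Phi X-\Phi Y\|-\|X-Y\|\le(e^{L/k}-1)\|X-Y\| .
\]
Multiplying by $k$ and using \eqref{eq:weak} proves (V2).

Finally, the Lipschitz curve $X_t=\Phi_{s,t}X$ is differentiable almost everywhere, because $L^p$ is reflexive. It satisfies $X_{t+1/k}=\Phi_{t,t+1/k}X_t$. At every point of differentiability, \eqref{eq:weak} thus gives $\dot X_t=\widehat V_t(X_t)$. This proves \eqref{eq:char}. \qed

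\subsection{Proof of Corollary~\ref{cor:auto}}

Write $\Phi_h=\Phi_{0,h}$. By uniqueness, $\Phi_{s,t}=\Phi_{t-s}$. Let $x\in C_m$. Then $\Phi_hx\in E_m$ and $\Phi_hx\to x$ as $h\to0$. For small $h$, the point $x_i$ is the only nearest point of $\supp[x]$ to $(\Phi_hx)_i$. So the joint law of $(x,\Phi_hx)$ is the only optimal coupling of its marginals.

In the proof of Lemma~\ref{lem:sewing} with $[s,t]=[0,1]$, we therefore have $B^k(x)=2^k(\Phi_{2^{-k}}x-x)$ for large $k$. By Step 4 of that proof, these vectors have norm at most some $M$. Hence
\[
\|\Phi_{t+2^{-k}}x-\Phi_tx\|\le e^{L}\|\Phi_{2^{-k}}x-x\|\le e^LM\,2^{-k}
\]
for large $k$ and $0\le t\le1-2^{-k}$. Together with continuity, this shows that $x(t)$ is Lipschitz. At each point of differentiability, $\dot x(t)=\lim_{h\downarrow0}h^{-1}(\Phi_hx(t)-x(t))$, which is the stated equation. \qed

\section{Counterexamples: proof of Proposition~\ref{prop:sharp}}\label{app:counter}

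\paragraph{(a) Diffusion and jumps.}
Let $(Z_\tau)$ be a standard Brownian motion if $p\ge2$, and a Poisson process of rate one times a unit vector if $1\le p<2$. Let $f_\tau\mu$ be the convolution of $\mu$ with the law of $Z_\tau$. Adding the same independent $Z_\tau$ to both coordinates of a coupling shows that $f_\tau$ is $1$-Lipschitz. Moreover, $W(f_\tau\mu,\mu)^p\le\mathbb E|Z_\tau|^p$. This equals $C\tau^{p/2}$ in the first case, and is at most $\mathbb E|Z_\tau|^2=\tau+\tau^2\le2\tau$ in the second. The law of $Z_\tau$ is not a Dirac mass.

\paragraph{(b) Rarefaction on the line.}
Let $Q_\mu:(0,1)\to\R$ be the quantile function of $\mu$, so that $W(\mu,\nu)=\|Q_\mu-Q_\nu\|$. Define $f_\tau$ by $Q_{f_\tau\mu}(u)=Q_\mu(u)+\tau u$. This is the Burgers flow of the distribution function; compare \cite{BBL}. Each $f_\tau$ preserves distances and moves every measure by at most $\tau$. It sends $\delta_0$ to the uniform measure on $[0,\tau]$.

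\paragraph{(c) Critical fast diffusion.}
Let $d\ge3$ and $p=2$, and define
\[
\mathcal F(\mu)=-\int_{\R^d}\rho^{1-1/d}\,dx,
\]
where $\rho$ is the density of the absolutely continuous part of $\mu$. Since $1-1/d>d/(d+2)$, this functional is finite and lower semicontinuous on $\Pp_2$. It satisfies McCann's condition \cite{McCann} and is convex along generalized geodesics \cite[Section~9.3]{AGS}. By \cite[Theorems~2.4.15, 4.0.4 and 11.2.1]{AGS}, its gradient flow is a semigroup $(f_\tau)$ of $1$-Lipschitz maps of $\Pp_2$, whose stationary points are the minimizers of $\mathcal F$, and
\begin{equation}\label{eq:gf}
W(f_\tau\mu,\mu)^2\le\tau\big(\mathcal F(\mu)-\mathcal F(f_\tau\mu)\big),\qquad W(f_\tau\mu,\mu)\le\tau\,|\partial\mathcal F|(\mu),
\end{equation}
where $|\partial\mathcal F|$ is the descending slope. The first inequality and lower semicontinuity give $W(f_\tau\mu,\mu)=o(\tau^{1/2})$ for each $\mu$.

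To bound the slope, let $\rho\ge0$ have mass at most $a$ and second moment about some point at most $w^2$, where $a,w>0$. Take that point as the origin. H\"older's inequality with $b=w/\sqrt a$ gives
\[
\int\rho^{1-1/d}\le\Big(\int(b^2+|x|^2)\rho\Big)^{1-1/d}\Big(\int(b^2+|x|^2)^{1-d}\,dx\Big)^{1/d}\le C\,w\,a^{1/2-1/d}.
\]
The last integral converges because $d\ge3$.

Now let $\mu=\sum_{i=1}^na_i\delta_{\zeta_i}$, so that $\mathcal F(\mu)=0$, and let $\nu\in\Pp_2$. An optimal coupling decomposes $\nu$ into pieces of masses $a_i$ and second moments $w_i^2$ about $\zeta_i$, with $\sum_iw_i^2=W(\mu,\nu)^2$. By subadditivity of $\rho\mapsto\rho^{1-1/d}$ and the Cauchy--Schwarz inequality,
\[
\mathcal F(\mu)-\mathcal F(\nu)\le C\,W(\mu,\nu)\Big(\sum_{i=1}^na_i^{1-2/d}\Big)^{1/2}\le C\,n^{1/d}\,W(\mu,\nu).
\]
Thus $|\partial\mathcal F|(\mu)\le Cn^{1/d}$, and \eqref{eq:gf} gives the stated speed bound.

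Finally, $\mathcal F$ is nonincreasing along the flow. If $\mathcal F(f_\tau\delta_0)=0$ for some $\tau>0$, then \eqref{eq:gf} would make $\delta_0$ stationary. This is impossible, as $\delta_0$ does not minimize $\mathcal F$. So $f_\tau\delta_0$ has a nonzero absolutely continuous part for every $\tau>0$. \qed

\end{document}
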